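# Random Matrix Statistics of a Lattice Dirac Operator with Bosonic Replicas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest eigenvalues of a nearest-neighbor Dirac operator in $d\ge3$ dimensions. Its links are Gaussian $N\times N$ matrices, and the ensemble is weighted by the inverse determinants of $n\ge4$ bosonic flavors (or replicas) of mass $m$. The number of colors $N$ is large, but stays fixed as the volume $V=L^d$ tends to infinity. We prove that the chiral condensate $\Sigma_0$ is finite and nonzero. For $1\le mV\le L^\delta$, with a small $\delta>0$, we prove that the eigenvalues in units of $1/V\Sigma_0$ converge in law to those of the chiral Gaussian Unitary Ensemble with the same flavors and topological charge. If $mV\to\infty$ in this range, the limit is the Bessel process, with the quenched microscopic spectral density. The corresponding eigenvectors are extended. No continuation in $n$ is used. The lattice ensemble without flavors is not covered.

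## 1. Introduction

Spectra of disordered operators are usually studied through averages of powers or ratios of determinants. In both the replica method and the supersymmetric method the calculation has two steps. The average is first reduced to an integral over constant Goldstone fields. The spectrum is then extracted from this integral.

For the Dirac operator $D$, Dalmazi and Verbaarschot [1] examined the second step for fermionic and bosonic replicas. They argued that the partition function
$$Z^{(-n)}_\nu(m)=\big\langle\det(D+m)^{-n}\big\rangle_\nu$$
has the Goldstone manifold $Gl(n)/U(n)$. They found that the saddle point expansion on this manifold misses the oscillations of the microscopic spectral density. Spontaneous symmetry breaking and the dominance of constant fields [2] were assumed.

The second step has since been analyzed by integrable methods [3], and the zero mode integrals have been matched with chiral Random Matrix Theory [4]. The first step carries the physical content of the conjecture of Shuryak and Verbaarschot [5]. According to this conjecture, the smallest eigenvalues of a local Dirac operator with broken chiral symmetry are distributed as in the chiral Gaussian Unitary Ensemble (chGUE), on a scale set by the infinite volume condensate.

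Rigorous results on this step are of two kinds. Symmetry breaking is known for some lattice fermion theories [6] and for hyperbolic $\sigma$-models [7, 8], but these results do not determine the eigenvalue statistics. The work closest to ours is that of Spencer and Zirnbauer [7]. They treated an ensemble weighted by inverse determinants in the $\sigma$-model approximation, for a target space of rank one. On the other hand, random matrix statistics are known for band matrices [9, 10], but with a band width that grows as a power of the system size. We know of no earlier proof of such statistics for a nearest-neighbor operator with a fixed number of colors.

In this article we prove the conjecture for Gaussian links, $d\ge3$, $n\ge4$ bosonic flavors and sufficiently many colors, in the mass range given in the abstract. Bosonic flavors are useful for three reasons. i) They turn the link average exactly into a model of positive matrices with a positive weight, as in Fyodorov's method [11]. ii) Since the symmetry group is complex, the action of this model is plurisubharmonic. iii) For given links, a bosonic field is a random superposition of the low modes. A law of large numbers for this field therefore controls every individual low mode, and this turns out to determine the whole microscopic spectrum.

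Several ideas are taken from earlier work. Convexity in horospherical coordinates is the method of [7]. We obtain it in higher rank from the complex analysis of Hörmander and Berndtsson [12, 13]; see also [14]. The principle that flat eigenvectors imply universality is from [9]. The description of the Bessel process by its conditional measures is from [15]. We also recall that Bourgade and Huang have used loop equations to characterize local statistics, but we use no result of theirs.

In section 2 we define the model and state the theorem. The fluctuations of the Goldstone fields and the condensate are treated in section 3. The eigenvectors are studied in section 4 and the eigenvalues in section 5. Section 6 contains concluding remarks, and a moment bound is proved in the Appendix.

## 2. Chiral Symmetry on the Lattice

In this section we state the result and rewrite the partition function as a model of positive matrices.

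Consider the torus $(\mathbb Z/L\mathbb Z)^d$, with $L\ge4$ even and $V=L^d$. Let $A$ and $B$ be its even and odd sites. The $dV$ nearest-neighbor links are written as $e=(x,y)$ with $x\in A$ and $y\in B$. Each site has $N_x=N$ colors, except that the origin $o\in A$ has $N+\nu$. The Dirac operator is
$$D=\begin{pmatrix}0&iW^\dagger\\ iW&0\end{pmatrix}.$$
The block $W_{yx}$ vanishes unless $(x,y)$ is a link. All other entries of $W$ are independent centered complex Gaussians of variance $\kappa=N/2d$. The index $\nu\ge0$ is the topological charge.

We write $\mathbb E$ for the average over this Gaussian law weighted by $\det(D+m)^{-n}$ and normalized. The condensate is defined at $\nu=0$ by
$$\Sigma_L(m)=V^{-1}\,\mathbb E\,{\rm Tr}(D+m)^{-1}.$$
Let $W=\sum_{k\ge1}\lambda_k\chi_k\psi_k^\dagger$ be the singular value decomposition, with $\lambda_1\le\lambda_2\le\dots\le\lambda_{NV/2}$. We complete the basis $\psi_k$ by $\nu$ zero modes, which have labels $k\le0$ and $\lambda_k=0$.

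The chGUE with $n$ bosonic flavors of microscopic mass $\mu$ has the density, on $0<\zeta_1<\dots<\zeta_M$,
$$\text{const}\cdot\prod_{k<l}(\zeta_k^2-\zeta_l^2)^2\prod_k\zeta_k^{2\nu+1}(\zeta_k^2+\mu^2)^{-n}e^{-\zeta_k^2/4M}.\tag{1}$$
For $\mu=\infty$ the mass factor is omitted. We denote the limit $M\to\infty$ of this point process by $\mathsf P_\mu$. Its existence also follows from section 5. The law $\mathsf P_\infty$ is the Bessel process [16], whose density is
$$\rho_s(\zeta)=\frac\zeta2\big(J_\nu(\zeta)^2-J_{\nu+1}(\zeta)J_{\nu-1}(\zeta)\big).$$

**Theorem.** *Let $d\ge3$, $n\ge4$ and $\nu\ge0$ be integers. There are $N_0(d,n,\nu)$ and an absolute constant $\delta>0$ such that the following holds for every fixed $N\ge N_0$.*

*(a) The limit $\Sigma_0=\lim_{m\downarrow0}\lim_{L\to\infty}\Sigma_L(m)$ exists, and $0<\Sigma_0<\infty$.*

*(b) Let $L\to\infty$ with $1\le mV\le L^\delta$ and $mV\Sigma_0\to\mu\in(0,\infty]$. For every $K$, the vector $(V\Sigma_0\lambda_k)_{1\le k\le K}$ converges in law to the $K$ smallest points of $\mathsf P_\mu$. For continuous $h$ of compact support, $\mathbb E\sum_{k\ge1}h(V\Sigma_0\lambda_k)$ converges to the corresponding average in $\mathsf P_\mu$. For $\mu=\infty$ this average is $\int h\rho_s$.*

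*(c) For $1/V\le m\le1$ and $\tau>0$, with $C$ independent of $L$, $m$ and $\tau$,*
$$\mathbb E\sum_{k\ge1:\ \lambda_k\le\tau m}\Big(\sum_{x\in A}|\psi_k(x)|^4+\sum_{y\in B}|\chi_k(y)|^4\Big)\le C(1+\tau^2)^2m^2V .$$

For $m$ of order $1/V$ the bound in (c) is of order $1/V$, the smallest possible order for a unit vector.

To begin the proof we introduce complex $N_x\times n$ matrices $\phi_x$ and write
$$\det(D+m)^{-n}=\int d\phi\,e^{-{\rm Tr}\,\phi^\dagger(D+m)\phi}.$$
The integral converges absolutely, because $D$ is anti-Hermitian. Let $\mathsf E$ be the normalized $\phi$ integral at fixed $W$. It obeys Wick's rule with
$$\mathsf E\,\phi_{x,a}\phi_{z,b}^\dagger=\delta_{ab}G_{xz},\qquad G=(D+m)^{-1},$$
where $a,b$ are flavor indices.

The Gaussian link average depends only on the $n\times n$ matrices $Q_x=\phi_x^\dagger\phi_x$. For polynomials $\Phi(Q)$ we obtain
$$\mathbb E\,\mathsf E\,\Phi=\langle\Phi\rangle_\nu,\tag{2}$$
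where $\langle\cdot\rangle_\nu$ now denotes the probability measure on positive matrices proportional to
$$\exp\Big(-\kappa\sum_{e=(x,y)}{\rm Tr}\,Q_xQ_y-m\sum_x{\rm Tr}\,Q_x\Big)\prod_x\det Q_x^{N_x-n}\,dQ_x .\tag{3}$$
At $m=\nu=0$ this weight has the $Gl(n)$ symmetry $Q_x\to bQ_xb^\dagger$, $Q_y\to b^{\dagger-1}Q_yb^{-1}$. The mass breaks it to $U(n)$. For $\nu=0$ the measure is also invariant under all translations.

Given its neighbors, $Q_y$ is a complex Wishart matrix with density proportional to $\det Q^{N-n}e^{-{\rm Tr}M_yQ}$, where $M_y=m+\kappa\sum_{x\sim y}Q_x$. Its conditional mean is $NM_y^{-1}$. In particular, at $\nu=0$,
$$\langle{\rm Tr}\,Q_xQ_y\rangle_0=n-mn\Sigma_L(m)/N,\qquad\Sigma_L(m)=\langle(Q_x)_{11}\rangle_0 .\tag{4}$$

## 3. Fluctuations of the Goldstone Fields

In this section $\nu=0$ in (3), and $1/V\le m\le1$. We write $\langle\cdot\rangle$ for the average, $\|\cdot\|_q$ for its $L^q$ norm and $|\cdot|$ for the Hilbert–Schmidt norm. Positive constants $C,c$ do not depend on $L$ or $m$, and $C_d$ depends only on $d$. The positive exponents $a,b$ in error terms are absolute. All of these may change from line to line.

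Put $\omega_x={\rm Tr}\,Q_x+{\rm Tr}\,Q_x^{-1}$. The following bound is proved in the Appendix.

**Lemma 1.** *For every $p\ge n$ and all $N\ge N_0(d,p)$ we have $\langle\omega_x^p\rangle\le C$.*

We fix $p=100n(1+\nu)$, where $\nu$ is the charge in the theorem. This suffices for every use of Hölder's inequality below. Since the sector of charge $\nu$ is obtained by inserting $\det Q_o^\nu$, Lemma 1 gives
$$\langle|\Phi|\rangle_\nu\le C\|\Phi\|_2 .\tag{5}$$

We also need a flow on the torus. Join $x$ to a uniformly chosen site by a self-avoiding lattice path within distance $C_d$ of the shortest straight segment. A link at distance $r$ from $x$ is used with probability at most $C_d(1+r)^{1-d}$. Hence there are numbers $\theta^x_e$ such that, for every lattice function $X$ with spatial mean $\bar X$,
$$X_x-\bar X=\sum_e\theta_e^x\nabla_eX,\qquad|\theta_e^x|\le C_d\big(1+{\rm dist}(x,e)\big)^{1-d}.$$
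Here $\nabla_{(x,y)}X=X_x-X_y$. Since $d\ge3$, every cube $\mathcal C$ of side $1\le\ell\le L$ satisfies
$$\sum_e\Big(\ell^{-d}\sum_{x\in\mathcal C}|\theta_e^x|\Big)^2\le C_d\,\ell^{2-d}.\tag{6}$$

### 3.1 A Variance Inequality

Write $Q_x=b_xb_x^\dagger$ on $A$ and $Q_y=(b_yb_y^\dagger)^{-1}$ on $B$, with $b\in Gl(n,\mathbb C)^V$. Let $\partial\Phi(X)$ be the holomorphic derivative of $\Phi$ in the direction $\delta b_x=X_xb_x$. Then
$$\partial Q_x=X_xQ_x\quad(x\in A),\qquad\partial Q_y=-Q_yX_y\quad(y\in B).\tag{7}$$

**Lemma 2.** *Let $\Phi$ be a complex polynomial in the entries of $Q$. Suppose that*
$$\partial\Phi(X)=\sum_e{\rm Tr}\,I_e\nabla_eX+\sum_x{\rm Tr}\,J_xX_x$$
*with matrices $I_e$, $J_x$ that may depend on $Q$. Then*
$${\rm Var}\,\Phi\le C\sum_e\|I_e\|_3^2+\frac Cm\sum_x\|J_x\|_3^2 .$$

*Proof.* Lift (3) to the pseudoconvex domain $Gl(n,\mathbb C)^V$. Its density with respect to Lebesgue measure is $e^{-\varphi}$, where
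$$\varphi=\kappa\sum_e|b_y^{-1}b_x|^2+m\sum_A|b_x|^2+m\sum_B|b_y^{-1}|^2$$
up to multiples of the pluriharmonic functions $\log|\det b_x|$. The complex Hessian is
$$\begin{aligned}\mathcal L(X)&=\kappa\sum_e|b_y^{-1}(\nabla_eX)b_x|^2+m\sum_A|X_xb_x|^2+m\sum_B|b_y^{-1}X_y|^2\\&\ge\kappa\sum_e\frac{|\nabla_eX|^2}{\omega_x\omega_y}+m\sum_x\frac{|X_x|^2}{\omega_x}.\end{aligned}$$

Hörmander's theorem [12] applies to a smooth strictly plurisubharmonic weight on a pseudoconvex domain. It states that every $\bar\partial$-closed $(0,1)$-form $f$ equals $\bar\partial v$ for some $v$ with $\int|v|^2e^{-\varphi}\le\int|f|_{\mathcal L}^2e^{-\varphi}$, where $|f|_{\mathcal L}$ is the norm dual to $\mathcal L$.

Apply this to $f=\bar\partial\bar\Phi$. Right multiplication by $U(n)^V$ preserves $\Phi$ and the measure. We may therefore average $v$ over this group without increasing its norm. Then $\bar\Phi-v$ is holomorphic and $U(n)^V$-invariant, and hence constant. It follows that
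$${\rm Var}\,\Phi\le\Big\langle\sup_X\frac{|\partial\Phi(X)|^2}{\mathcal L(X)}\Big\rangle\le\frac1\kappa\sum_e\langle\omega_x\omega_y|I_e|^2\rangle+\frac1m\sum_x\langle\omega_x|J_x|^2\rangle .$$
Hölder's inequality and Lemma 1 finish the proof. ∎

### 3.2 Factorization

Define the spatial averages
$$\bar Q=\frac2V\sum_AQ_x,\qquad\bar P=\frac2V\sum_BQ_y,\qquad T_{ab,cd}=\frac1{dV}\sum_{e=(x,y)}(Q_x)_{ab}(Q_y)_{cd},$$
and put $s=s_L(m)=\langle(\bar P\bar Q)_{11}\rangle$.

**Lemma 3.** *We have $c\le s\le C$ and $\|\bar P\bar Q-s\|_2^2\le CL^{2-d}$. There are bounded real numbers $\alpha,\alpha'$ such that*
$$F_{ab,cd}=T_{ab,cd}-\alpha\,\bar Q_{ab}\bar P_{cd}-\alpha'\delta_{ad}\delta_{bc}$$
*satisfies $\|F\|_4\le CL^{-b}$. Moreover $\alpha\ge c$ for large $L$, and*
$$\alpha s+n\alpha'=1+O(m+L^{-b}).\tag{8}$$

*Proof.* For arbitrary $x\in A$ and $y\in B$, (7) gives
$$\partial(Q_yQ_x)=Q_y(X_x-X_y)Q_x .$$
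Regard $T$ as the average of $Q_x\otimes Q_y$ over links, and put $\tilde T=(\bar P\otimes1)T(1\otimes\bar Q)$. The entries of $\bar P\bar Q$ and $\tilde T$ are averages of products of entries of one or two matrices $Q_yQ_x$. Each site in these averages is uniformly distributed on its sublattice.

Insert $X_x-X_y=\sum_e(\theta_e^x-\theta_e^y)\nabla_eX$. Lemma 2 then applies with $J=0$ and $\|I_e\|_3\le CV^{-1}\sum_x|\theta_e^x|$. By (6), all these entries have variance at most $CL^{2-d}$.

By $U(n)$ invariance, $\langle\bar P\bar Q\rangle=s$ and $\langle\tilde T\rangle=\beta+\beta'\Pi$, where $\Pi$ exchanges the two tensor factors. The coefficients are real, because (3) is invariant under complex conjugation. They are bounded by Lemma 1. The inequality ${\rm Tr}\,Q_yQ_x\ge n/\omega_x\omega_y$ gives $s\ge c$.

Now consider the identity
$$(\bar Q\otimes1)\,\tilde T\,(1\otimes\bar P)=(\bar Q\bar P\otimes1)\,T\,(1\otimes\bar Q\bar P).$$
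Replace $\tilde T$ by its mean, use $(\bar Q\otimes1)\Pi(1\otimes\bar P)=(\bar Q\bar P\otimes1)\Pi$, and replace $\bar Q\bar P=(\bar P\bar Q)^\dagger$ by $s$. Interpolation between the variance bound and Lemma 1 shows that each replacement costs $O(L^{-b})$ in $L^4$. This gives the bound on $F$, with $\alpha=\beta/s^2$ and $\alpha'=\beta'/s$.

We have $\langle T_{11,22}\rangle\ge c$ and $\langle\bar Q_{11}\bar P_{22}\rangle\le C$, so $\alpha\ge c$ for large $L$. Finally, (8) follows by averaging $\sum_{a,b}F_{ab,ba}$ and using (4). ∎

### 3.3 The Chiral Condensate

We now prove part (a) of the theorem, together with
$$s_L(m)\to\Sigma_0^2\qquad\text{if }L\to\infty,\ m\to0,\ mV\ge1.\tag{9}$$

Let $a_x$ be numbers supported in a cube of side $\ell$, with $|a_x|\le2\ell^{-d}$. In the derivative of an entry of $\sum a_xQ_x$ insert $X_x=\bar X+\sum_e\theta_e^x\nabla_eX$. The term $\bar X$ gives $\|J_x\|_3\le C/V$ at every site. Lemma 2 and (6) then bound the variance of each entry by
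$$C\big(\ell^{2-d}+1/mV\big).\tag{10}$$

Let $S=\sum_x{\rm Tr}\,Q_x$, so that $-\Sigma_L'(m)={\rm Var}\,S/nV$. Let $\epsilon_x=1$ on $A$ and $\epsilon_x=-1$ on $B$. For even $\ell$, let $\mathcal C_z$ be the cube of side $\ell$ with corner $z$, and put $\pi_z=\ell^{-d}\sum_{x\in\mathcal C_z}\epsilon_xQ_x$. This matrix has mean zero, and
$$\partial S(X)=\sum_z{\rm Tr}\,\pi_zX_z+\ell^{-d}\sum_z\sum_{x\in\mathcal C_z}\epsilon_x{\rm Tr}\,Q_x(X_x-X_z).$$
Expand $X_x-X_z$ along a path of length at most $d\ell$ whose shape depends only on $x-z$. This gives $\|I_e\|_3\le C\ell$. Also $\|\pi_z\|_3^2\le\|\pi_z\|_2\|\pi_z\|_6$. By Lemma 2 and (10),
$$0\le-m\Sigma_L'(m)\le C\Big(m\ell^2+\big(\ell^{2-d}+1/mV\big)^{1/2}\Big).$$
Take for $\ell$ the least even integer not below $m^{-1/d}$, which is at most $L$. The right side is then at most $C(m^{1/6}+(mV)^{-1/2})$. Integration gives
$$0\le\Sigma_L(m)-\Sigma_L(m')\le C\big(m'^{1/6}+(mV)^{-1/2}\big),\qquad 1/V\le m\le m'\le1.\tag{11}$$

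For fixed $m>0$, the integral $Z$ of (3) has a thermodynamic limit. Indeed, allow arbitrary link couplings in $[0,\kappa]$. The conditional Wishart means are at most $N/m$, so $\langle{\rm Tr}\,Q_xQ_y\rangle\le nN^2/m^2$. Removing a link thus changes $\log Z$ by a bounded amount. Cutting the torus into large cubes shows that $V^{-1}\log Z$ is a Cauchy sequence.

Since $\log Z$ is convex in $m$, $\Sigma_L(m)$ converges for almost every $m$. It converges for every $m\in(0,1]$, because $|\Sigma_L'(m)|\le C/m$. By Lemma 1 the limit lies in $[c,C]$, and it decreases with $m$. This proves (a).

If $m\to0$ and $mV\to\infty$, then (11) gives $\Sigma_L(m)\to\Sigma_0$. By (10) with $\ell=L$,
$$s_L(m)=\Sigma_L(m)^2+O(L^{2-d}+1/mV),$$
which proves (9) in this case.

If $mV$ stays bounded, compare $m$ with $m'=K/V\ge m$. By Jensen's inequality, the measure at mass $m'$ has density at most $e^{(m'-m)\langle S\rangle}\le e^{CK}$ with respect to the measure at mass $m$. The concentration of $\bar P\bar Q$ then gives $s_L(m')-s_L(m)\to0$. Letting $K\to\infty$ after $L\to\infty$ proves (9).

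## 4. Eigenvectors via Bosonic Replicas

In this section we return to charge $\nu$ and translate Lemma 3 into a statement about eigenvectors. Four flavors are needed here. Put
$$u=mV,\qquad\xi_k=(V\lambda_k)^2,\qquad w_k=\frac{2u}{\xi_k+u^2},\qquad v_k=\frac{2\sqrt{\xi_k}}{\xi_k+u^2}.$$
The blocks of the resolvent are
$$\begin{gathered}G_{AA}=\frac V2\sum_kw_k\psi_k\psi_k^\dagger,\qquad G_{BB}=\frac V2\sum_kw_k\chi_k\chi_k^\dagger,\\ G_{AB}=-G_{BA}^\dagger=-\frac{iV}2\sum_kv_k\psi_k\chi_k^\dagger .\end{gathered}$$
Sums over an index that belongs only to $\psi$ include the zero modes.

Wick contractions do not mix flavors. On polynomials in flavor 1 on $A$ and flavor 2 on $B$, the functional $\mathsf E$ is therefore a true expectation. It is represented by
$$\phi_{A,1}=\sqrt{V/2}\sum_k\sqrt{w_k}\,\gamma_k\psi_k,\qquad\phi_{B,2}=\sqrt{V/2}\sum_k\sqrt{w_k}\,\gamma_k'\chi_k,\tag{12}$$
with independent standard complex Gaussians $\gamma_k,\gamma_k'$.

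Jensen's inequality, (2) and (5) now give $\mathbb E({\rm tr}\,G_{xx})^2\le C$ at every site. Since
$${\rm tr}\,G_{xx}\ge\frac1{(1+\tau^2)m}\sum_{\lambda_k\le\tau m}|\psi_k(x)|^2,$$
and similarly on $B$, part (c) follows by summing over sites. In the same way, $w=\sum_kw_k=\mathsf E\,\bar Q_{11}$ satisfies
$$\mathbb E\,w^6\le C.\tag{13}$$

Define the overlaps, and their deviations from factorized form, by
$$\mathcal O_{jk;li}=\frac V{4d}\sum_{e=(x,y)}\psi_j(x)^\dagger\psi_k(x)\;\chi_l(y)^\dagger\chi_i(y),\qquad\mathcal E_{jk;li}=\mathcal O_{jk;li}-\alpha\,\delta_{jk}\delta_{li}.$$
Note that $\overline{\mathcal E_{jk;li}}=\mathcal E_{kj;il}$.

**Lemma 4.** *Let $\varepsilon^2$ be the sum of the six nonnegative quantities*
$$\begin{aligned}&\varepsilon_1^2=\sum_{j,k,l,i}w_jw_kw_lw_i|\mathcal E_{jk;li}|^2,&&\varepsilon_2^2=\sum_{j,k}w_jw_k\Big|\sum_lw_l\mathcal E_{jk;ll}\Big|^2,\\&\varepsilon_3^2=\sum_{l,i}w_lw_i\Big|\sum_kw_k\mathcal E_{kk;li}\Big|^2,&&\varepsilon_4^2=\Big|\sum_{k,l}w_kw_l\mathcal E_{kk;ll}\Big|^2,\\&\varepsilon_5^2=\sum_{j,i}w_jw_i\Big|\sum_lv_l\mathcal E_{jl;li}\Big|^2,&&\varepsilon_6^2=\Big|\alpha'+\sum_{k,l}v_kv_l\mathcal E_{kl;lk}\Big|^2.\end{aligned}$$
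*Then $\mathbb E\,\varepsilon^2\le CL^{-b}$.*

*Proof.* By (12),
$$F_{11,22}=\sum\sqrt{w_jw_kw_lw_i}\;\bar\gamma_j\gamma_k\,\bar\gamma_l'\gamma_i'\,\mathcal E_{jk;li}.$$
The variables $\bar\gamma_j\gamma_k-\delta_{jk}$ are centered and orthonormal. Hence
$$\mathsf E\,F_{11,22}^2=\varepsilon_1^2+\varepsilon_2^2+\varepsilon_3^2+\varepsilon_4^2 .$$

Contracting flavor 3 in $F_{13,32}$ gives $-iZ$, where
$$Z=\sum_{j,i}\sqrt{w_jw_i}\,\bar\gamma_j\gamma_i'\sum_lv_l\mathcal E_{jl;li}.$$
Contracting flavor 4 in $\overline{F_{14,42}}$ gives $-i\bar Z$, because $G_{BA}=-G_{AB}^\dagger$. Hence
$$\mathsf E\,F_{13,32}\overline{F_{14,42}}=-\varepsilon_5^2 .$$

Finally, $\mathsf E\,F_{12,21}=-\alpha'-\sum v_kv_l\mathcal E_{kl;lk}$ is real. Flavors 3 and 4 supply an independent copy, so
$$\mathsf E\,F_{12,21}F_{34,43}=\varepsilon_6^2 .$$

Average these three identities with (2). The measure (3) is positive, so each result is at most $\langle|F|^2\rangle_\nu$ in modulus. This is $O(L^{-b})$ by (5) and Lemma 3. ∎

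## 5. Spectral Density via Loop Equations

In this section we show that the lattice eigenvalues asymptotically obey the loop equations of the chGUE. We then show that these equations determine the limit. We assume $1\le u\le L$, and sums run over $k\ge1$ unless stated otherwise.

### 5.1 Loop Equations

Call a real function of $\xi\ge0$ *regular* if it is a smooth function of $1/(1+\xi)\in[0,1]$. Let $g$ be regular with $g(0)=0$. Write
$$g[\xi,\xi']=\frac{g(\xi)-g(\xi')}{\xi-\xi'},$$
with the value $g'(\xi)$ on the diagonal.

Let $H$ be a smooth function of finitely many statistics $\sum_kh(\xi_k)$, with each $h$ regular and $h(\infty)=0$. We require $H$ and its gradient in these statistics to grow at most quadratically. Put
$$B_g=\sum_{k,l}g[\xi_k,\xi_l]+\sum_kg(\xi_k)\Big(\frac\nu{\xi_k}-\frac n{\xi_k+u^2}\Big),\qquad\mathcal D_gH=\sum_kg(\xi_k)\frac{\partial H}{\partial\xi_k}.$$

**Lemma 5.** *For fixed $g$ and $H$,*
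$$\mathbb E\Big[H\Big(B_g-\frac s4\,g(\infty)\Big)+\mathcal D_gH\Big]=O(u^aL^{-b}).\tag{14}$$

*Proof.* Put $f(\xi)=g(\xi)/\xi$. Let $Y$ be the matrix $Wf(V^2W^\dagger W)$ with all blocks outside the links set to zero. The density of $W$ is proportional to
$$\varrho=e^{-|W|^2/\kappa}\det(WW^\dagger+m^2)^{-n}.$$
Integration by parts gives
$$\int\sum_{ij}\frac{\partial}{\partial W_{ij}}\big(Y_{ij}H\varrho\big)=0,$$
where the derivatives are holomorphic and the sum runs over link entries. We multiply this identity by $V/4d$ and evaluate its four terms.

Call a quantity *negligible* if it is bounded by $Cu^a(1+w)(\varepsilon+L^{-b})$. Since $1/(1+\xi_k)\le uw_k$, the function $H$ and its gradient are bounded by $C(1+uw)^2$. By (13) and Lemma 4, negligible terms therefore contribute $O(u^aL^{-b})$ to the identity.

*The divergence of $Y$.* The holomorphic derivative of $Wf(V^2W^\dagger W)$ multiplies the component $\chi_l^\dagger\,\delta W\,\psi_k$ by $g[\xi_k,\xi_l]$. This term is therefore
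$$\sum_{k\ge1-\nu}\ \sum_{l\ge1}g[\xi_k,\xi_l]\,\mathcal O_{kk;ll}.$$
As a function of $2u/(\xi+u^2)$, the function $g$ is smooth on $[0,2/u]$, and its first three derivatives are $O(u^a)$. Taylor's formula for its divided difference gives
$$g[\xi_k,\xi_l]=w_kw_l\,(q+q_k+q_l+q_{kl}),$$
with $|q|\le Cu^a$, $|q_k|\le Cu^aw_k$ and $|q_{kl}|\le Cu^aw_kw_l$. By Cauchy–Schwarz, the four resulting sums against $\mathcal E_{kk;ll}$ are negligible. They are controlled by $\varepsilon_4$, $\varepsilon_2$, $\varepsilon_3$ and $\varepsilon_1$, respectively. What remains is
$$\alpha\Big(\sum_{k,l}g[\xi_k,\xi_l]+\nu\sum_l\frac{g(\xi_l)}{\xi_l}\Big).$$

*The Gaussian weight.* Since $W$ is supported on the links, this term is exactly
$$-\frac{V}{4d\kappa}{\rm Tr}\,W^\dagger Y=-\frac1{2NV}\sum_kg(\xi_k).$$
It equals $-g(\infty)/4$ up to a negligible error.

*The test function.* For smooth $h$, the derivative of $\sum_lh(\xi_l)$ along $Y$, multiplied by $V/4d$, is
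$$\sum_{k,l}\sqrt{\xi_l}\,h'(\xi_l)\,\sqrt{\xi_k}\,f(\xi_k)\,\mathcal O_{kl;lk}.\tag{15}$$
The factorized part of $\mathcal O$ contributes $\alpha\sum_lg(\xi_l)h'(\xi_l)$. For the part containing $\mathcal E$, write
$$\sqrt{\xi_k}\,f(\xi_k)=\tfrac12g(\infty)v_k+r_k,\qquad|r_k|\le Cu^2(1+\xi_k)^{-3/2}.$$
Then $\sum_kr_k^2/w_k^2\le Cu^aw$. For regular $h$, the same bound holds with $\sqrt{\xi_k}\,h'(\xi_k)$ in place of $r_k$. By Cauchy–Schwarz, the term with $v_k$ is controlled by $\varepsilon_5$ and the term with $r_k$ by $\varepsilon_1$. Both are negligible, and the test function contributes $\alpha\mathcal D_gH$.

*The determinant.* Use (15) with $h(\xi)=-n\log(\xi+u^2)$, for which $\sqrt{\xi_l}\,h'(\xi_l)=-nv_l/2$. In the part containing $\mathcal E$, the term with $r_k$ is controlled by $\varepsilon_5$. The term with $v_k$ equals $n\alpha'g(\infty)/4$ up to $C\varepsilon_6$. The determinant thus contributes
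$$-n\alpha\sum_k\frac{g(\xi_k)}{\xi_k+u^2}+\frac{n\alpha'}4\,g(\infty).$$

Add the four terms, use $1-n\alpha'=\alpha s+O(L^{-b})$ from (8), and divide by $\alpha\ge c$. ∎

We now fix $\delta<\min(1,b/a)$, with $a,b$ as in (14). Under the hypotheses of part (b), the right side of (14) tends to zero, and $s\to\Sigma_0^2$ by (9).

### 5.2 Large Valence Mass

For $r\ge1$ put $R(r)=\sum_k1/(\xi_k+r^2)$. In (14) choose
$$g(\xi)=\frac{\xi}{\xi+r^2},\qquad H=r^2R^2-\frac{\Sigma_0^2}4 .$$
Then $|B_g-r^2R^2|\le(n+\nu)R$ and $|\mathcal D_gH|\le2R^2$. In terms of the $L^2(\mathbb E)$ norm,
$$\|H\|^2\le(n+\nu)\|H\|\,\|R\|+2\|R\|^2+o(1)(1+\|H\|).$$
Hence $\|H\|\le C\|R\|+o(1)$. Combined with $r^2\|R\|^2\le\Sigma_0^2/4+\|H\|$, this gives
$$\limsup_{L\to\infty}\mathbb E\Big(r^2R(r)^2-\frac{\Sigma_0^2}4\Big)^2\le\frac C{r^2},\tag{16}$$
with $C$ independent of $r$.

In particular $\mathbb E\,R(1)^4$ stays bounded. The finite measures $\sum_k\delta_{\xi_k}/(1+\xi_k)$ on $[0,\infty]$ are therefore tight in law. Their mass above $r^2$ is at most $2R(r)$, so their limits have no mass at infinity.

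Consider any subsequential limit. We keep the notation $\xi_k$, and write $u=\mu/\Sigma_0$. Terms containing $u$ are omitted if $\mu=\infty$. The limit has two properties.

First, (16) holds for it by Fatou's lemma. Summing over integer $r$ and using the monotonicity of $R$, we find $rR(r)\to\Sigma_0/2$ almost surely. Karamata's theorem for Stieltjes transforms [17] states that $\int d\mathcal N(\xi)/(\xi+t)\sim c\,t^{-1/2}$ implies $\mathcal N(\xi)\sim2c\sqrt\xi/\pi$ for nondecreasing $\mathcal N$. Thus
$$\xi_k/k^2\to\pi^2/\Sigma_0^2\quad\text{almost surely.}\tag{17}$$

Second, let $g$ and the functions $h$ have compact support, and let $H$ have bounded gradient in its statistics. The integrand of (14) is continuous in the above finite measure and bounded by $C(1+R(1))^3$. It is therefore uniformly integrable, and
$$\mathbb E\,[HB_g+\mathcal D_gH]=0 .\tag{18}$$

The same argument applies to the chGUE (1), with $\xi_k=\zeta_k^2/\Sigma_0^2$. There, integration by parts gives (14) exactly, with $sg(\infty)/4$ replaced by $\Sigma_0^2\sum_kg(\xi_k)/4M$. The difference is $O(R(1)/M)$. In the derivation of (16) it is absorbed into the term $(n+\nu)R$ once $M$ is large. Hence the chGUE is also tight, and its limit points also satisfy (17) and (18).

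### 5.3 Uniqueness

Part (b) now follows from the next lemma. The convergence of the averages $\mathbb E\sum_kh$ follows from convergence in law and the bound on $\mathbb E\,R(1)^4$.

**Lemma 6.** *For given $\nu$, $n$, $u$ and $\Sigma_0$, at most one law of locally finite configurations in $[0,\infty)$ satisfies $\mathbb E\,R(1)^4<\infty$, (17) and (18).*

*Proof. Step 1: the points are positive and simple.* Let $\vartheta$ be smooth, supported in $[-1,1]$ and equal to 1 near zero. Take $H=1$ and $g(\xi)=\xi\vartheta(\xi/\epsilon)$, and let $\epsilon\to0$. Dominated convergence gives $\mathbb E(m_0^2+\nu m_0)=0$, where $m_0$ is the number of points at zero. So $m_0=0$.

Next take $H=\sum_jh(\xi_j)$. For $\Gamma(\xi,\xi')=g(\xi)h(\xi')$, equation (18) reads
$$\mathbb E\sum_j\big(B_{\Gamma(\cdot,\xi_j)}+\partial_2\Gamma(\xi_j,\xi_j)\big)=0 .$$
By linearity and approximation in $C^1$, this holds for every smooth $\Gamma$ of compact support in $(0,\infty)^2$. Choose
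$$\Gamma(\xi,\xi')=(\xi-\xi')\,\vartheta\big((\xi-\xi')/\epsilon\big)\,h(\xi'),\qquad h\ge0 .$$
These functions are uniformly Lipschitz. As $\epsilon\to0$ we obtain $\mathbb E\sum_jh(\xi_j)(m_j^2-1)=0$, where $m_j$ is the multiplicity of $\xi_j$. So all points are simple.

*Step 2: conditional laws.* We claim that, given $(\xi_j)_{j>K}$, the first $K$ points have a density on the chamber $0<\xi_1<\dots<\xi_K<\xi_{K+1}$ proportional to
$$p=\prod_{k<l\le K}(\xi_l-\xi_k)^2\prod_{k\le K}\Big[\xi_k^\nu(\xi_k+u^2)^{-n}\prod_{j>K}(1-\xi_k/\xi_j)^2\Big].\tag{19}$$

Let $g$ be supported in an open interval $I$. If every $h$ entering $H$ is constant on the support of $g$, then $\mathcal D_gH=0$. By the monotone class theorem, $\mathbb E\,HB_g=0$ for every bounded function $H$ of the configuration outside $I$ and the number of points in $I$. If $I$ contains only the point $\xi_k$, with $k\le K$, then
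$$B_g=g'(\xi_k)+g(\xi_k)\,\partial_k\log p .$$

Take disjoint intervals $I_1<\dots<I_K$ and functions $g_i\in C_c^\infty(I_i)$. Apply the preceding identity with $g=g_k$. For $H$ take the product of the following three factors:

- the indicator that each $I_i$ contains one point and that there are no other points up to $\sup I_K$;
- the function $\prod_{i\ne k}g_i(\xi_i)$;
- an arbitrary bounded function of $(\xi_j)_{j>K}$.

We find that the conditional law, divided by $p$, has vanishing distributional derivative in each $\xi_k$ on every such box. The chamber is connected, which proves the claim.

*Step 3: comparison.* We use Preston's inequality [18]. If two probability densities on $\mathbb R^K$ satisfy
$$p'(\xi\vee\eta)\,p(\xi\wedge\eta)\ge p'(\xi)\,p(\eta)\quad\text{for all }\xi,\eta,$$
then $\int\Phi p\le\int\Phi p'$ for every bounded increasing $\Phi$.

The Vandermonde factor in (19), restricted to ordered points, is log-supermodular. If we increase $u$ or the exterior points $\xi_j$, the ratio of the new one-body factor to the old one is an increasing function of $\xi_k$. Preston's inequality therefore shows that (19) increases stochastically under these changes.

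Let $\xi$ and $\xi'$ be independent samples of two solutions. The process $(1+\epsilon)\xi'$ has the conditional laws (19), with $u^2$ replaced by $(1+\epsilon)u^2$. By (17), the probability that $(1+\epsilon)\xi_j'\ge\xi_j$ for all $j>K$ tends to 1 as $K\to\infty$. Hence
$$\mathbb E\,\Phi(\xi)\le\mathbb E\,\Phi\big((1+\epsilon)\xi'\big)$$
for every bounded continuous increasing function $\Phi$ of finitely many points. Let $\epsilon\to0$ and exchange the roles of $\xi$ and $\xi'$. The two laws agree on all such $\Phi$, and so they are equal. ∎

## 6. Conclusions

We have proved that the low-lying spectrum of a nearest-neighbor Dirac operator with Gaussian links and $n\ge4$ bosonic flavors is described by chiral Random Matrix Theory. This holds in $d\ge3$ dimensions, for a large fixed number of colors and $1\le mV\le L^\delta$. The only parameter that survives from the lattice is the infinite volume condensate.

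The bosonic replicas are used here at fixed $n$, as probes of the eigenvectors. The oscillating spectral density, which the bosonic saddle point expansion of [1] does not see, is fixed by the loop equations and the asymptotic level spacing. It takes its quenched form when the flavors are heavy on the microscopic scale.

The weight $\det(D+m)^{-n}$ is essential to the argument, and we do not prove universality for the unweighted lattice ensemble. The cases $n\le3$, unitary links and fermionic flavors are also not covered. Section 5 uses only Lemma 4, the bound (13), and the control of the constants in (8) and (9). It is these estimates that would have to be supplied in the other cases.

## Appendix

We prove Lemma 1. Throughout, $\nu=0$ and $1/V\le m\le1$. We take $N\ge n+p+2$ and large enough in terms of $d$ and $p$. Define
$$t_x=\log(Q_x)_{11}\quad(x\in A),\qquad t_y=\log(Q_y^{-1})_{11}\quad(y\in B),\qquad c_e=\kappa e^{t_x-t_y}.$$

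**Log-concavity.** We first show that the density of $t$ has the form
$$\exp\Big(-\sum_ec_e-m\sum_Ae^{t_x}-m\sum_Be^{-t_y}-\Psi(t)\Big),\qquad\Psi\text{ convex}.\tag{20}$$

In the parametrization of section 3.1 take $b_x=(1+\eta_x)e^{\sigma_x}$, with $\eta_x$ strictly lower triangular and $\sigma_x$ diagonal. Then $t_x=2\,{\rm Re}\,(\sigma_x)_{11}$. The Jacobian and the determinants in (3) give the exponential of a linear function of ${\rm Re}\,\sigma$.

The three sums in (20) are the contributions of the $(1,1)$ entries of $b_y^{-1}b_x$, $b_x$ and $b_y^{-1}$ to the action. The other entries contribute a function $\varphi_1(\sigma,\eta)$, which is a sum of squared moduli of holomorphic functions. It is plurisubharmonic and independent of ${\rm Im}\,\sigma$. It is also invariant under the circle action $(\eta_x)_{jk}\to e^{i(j-k)\theta}(\eta_x)_{jk}$. The mass terms make $\int e^{-\varphi_1}d\eta$ finite.

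Berndtsson's theorem [13, Theorem 1.1] states that, for a plurisubharmonic weight, the logarithm of the Bergman kernel of the fiber is plurisubharmonic in the parameter $\sigma$, or identically $-\infty$. All weights of our circle action are positive, so the circle average of an entire function of $\eta$ is its value at zero. The Bergman kernel at $\eta=0$ is therefore $1/\int e^{-\varphi_1}d\eta$.

Its logarithm is plurisubharmonic and depends only on ${\rm Re}\,\sigma$, so it is convex. Prékopa's theorem [19], that marginals of log-concave densities are log-concave, removes the other diagonal variables. This proves (20).

Let $\langle\cdot\rangle_\lambda$ now denote the measure tilted by $e^{\lambda t_z}$, for a fixed site $z$ and $|\lambda|\le p$. It is normalizable by comparison with independent Wishart matrices, and it again has the form (20).

**One link.** By Prékopa's theorem, the density of $\log c_e$ is $e^{-c_e}$ times a log-concave function of $\log c_e$. Let $\Gamma_q$ be a Gamma variable whose shape $q$ is chosen so that $\log\Gamma_q$ has the same mean as $\log c_e$.

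The ratio of the two densities is log-concave, so it exceeds 1 on an interval. Subtracting a chord from a convex test function shows that $\log c_e$ is dominated by $\log\Gamma_q$ in convex order.

Put $g_e=\exp\langle\log c_e\rangle_\lambda$. The standard bounds on the digamma function give $q-1<g_e<q$. Therefore
$$\langle c_e\rangle_\lambda\le g_e+1,\qquad\langle1/c_e\rangle_\lambda\le\frac1{g_e-1}\quad\text{if }g_e>1.\tag{21}$$

**The value at $\lambda=0$.** For the conditional Wishart matrix $Q_y$, the variables $(Q_y)_{11}/(M_y^{-1})_{11}$ and $(M_y)_{11}e^{-t_y}$ have the laws $\Gamma_N$ and $\Gamma_{N-n+1}$.

The first fact gives $(Q_y)_{11}(M_y)_{11}\ge N/2$ with probability at least $1/2$. On this event, $Q_{11}\ge1/2$ at $y$ or at one of its neighbors. By translation invariance, $Q_{11}\ge1/2$ at a given site with probability at least $1/(4d+2)$.

By the second fact, $\sum_{x\sim y}c_{(x,y)}$ has conditional mean
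$$(N-n+1)\big(1-m/(M_y)_{11}\big).$$
The last factor is at least $1/3$ if a neighbor has $Q_{11}\ge1/2$. All links are equivalent by symmetry, so $c_d\kappa\le\langle c_e\rangle\le\kappa$ with $c_d>0$ depending only on $d$. By (21) and Jensen's inequality, for large $\kappa$,
$$c_d\kappa/2\le g_e\le\kappa\qquad(\lambda=0).\tag{22}$$

**Variances.** Let $\mathcal Q(f)$ be the Hessian of the three sums in (20):
$$\mathcal Q(f)=\sum_ec_e(\nabla_ef)^2+m\sum_Ae^{t_x}f_x^2+m\sum_Be^{-t_y}f_y^2 .$$
The Brascamp–Lieb inequality [19] bounds the variance of a linear function $\ell(t)$ by $\langle\sup_f\ell(f)^2/\mathcal Q(f)\rangle_\lambda$. Put $\rho=\max_e\langle1/c_e\rangle_\lambda$. Then ${\rm Var}_\lambda\log c_e\le\rho$.

To bound the variance of $t_z$, note first that
$$(f_z-\bar f)^2\le\mathcal Q(f)\sum_e(\theta_e^z)^2/c_e .$$
Next choose a perfect matching $\mathcal M$ of the torus. On a link $e=(x,y)$, one of $e^{t_x}$ and $e^{-t_y}$ is at least $\sqrt{c_e/\kappa}$. Cauchy–Schwarz gives
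$$\bar f^{\,2}\le\frac{\mathcal Q(f)}{V^2}\sum_{e\in\mathcal M}\Big(\frac1{c_e}+\frac4m\sqrt{\frac\kappa{c_e}}\Big).$$
With (6) for $\ell=1$ and $mV\ge1$, we conclude that
$${\rm Var}_\lambda t_z\le C_d\big(\rho+\sqrt{\kappa\rho}\big).$$

As long as $g_e\ge c_d\kappa/4$ for every link, (21) gives $\rho\le C_d/\kappa$. In that case ${\rm Var}_\lambda t_z\le C_d$, and
$$|\partial_\lambda\log g_e|=|{\rm Cov}_\lambda(\log c_e,t_z)|\le C_d\kappa^{-1/2}.$$
By (22) and continuity, the condition persists for all $|\lambda|\le p$ if $\kappa\ge C_dp^2$. Integrating the variance bound twice, we obtain
$$\big\langle e^{\lambda(t_z-\langle t_z\rangle)}\big\rangle\le e^{C_d\lambda^2},\qquad|\lambda|\le p.\tag{23}$$

**The means.** For a positive $n\times n$ matrix $U$, the average of $(v^\dagger Uv)^{-n}$ over complex unit vectors $v$ is $1/\det U$. For $x\in A$ and $y\in B$, $U(n)$ invariance therefore gives
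$$\langle e^{-nt_x}\rangle\langle e^{-nt_y}\rangle=\langle\det Q_x^{-1}\rangle\langle\det Q_y\rangle\ge1 .$$
The inequality holds because $Q_x$ and $Q_y$ have the same law. By (23), $\langle t_x\rangle+\langle t_y\rangle\le C$. By (22), $|\langle t_x\rangle-\langle t_y\rangle|\le C$. Both means are thus bounded above.

Now (23) bounds the $p$-th moments of $(Q_x)_{11}$ and $(Q_y^{-1})_{11}$. Translation and $U(n)$ invariance give $\langle\omega_x^p\rangle\le C$. ∎
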